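\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\ClipFloor}{ClipFloor}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\at}[1]{^{(#1)}}
\newcommand{\att}[1]{^{(#1),\top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}

\title{Unit Weights in the Layerwise Error Bound\\ for Artificial to Spiking Neural Network Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
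We determine how local errors accumulate when an Artificial Neural Network (ANN) is converted to a Spiking Neural Network (SNN) with $T$ time steps. The calibration theorem of Zhang et al.\ gives layer $l$ of an $n$-layer network the weight $2^{n-l+1}$. We prove that, in mean square over an input density and as $T\to\infty$, every weight can be replaced by $1$, the training loss can be removed, and the inequality becomes an equality with an explicit constant. The SNN is deterministic and no noise model is assumed. The result needs a non-resonance condition, which holds for every $\tanh$ or sine network without redundant neurons. For $\tanh$ networks we also show that layerwise bias calibration is optimal to leading order among all bounded choices of weights, biases and initial potentials. Finally, we give a unit-weight bound for arbitrary datasets at finite $T$, and we find the sharp weights for a single input.
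\end{abstract}

\section{Introduction}
In scientific machine learning, a network is often trained once and then evaluated throughout a physical domain. Physics-Informed Neural Networks (PINNs) \cite{raissi} are a typical case. They have smooth activations and few input variables, and their accuracy is measured in the $L^2$ norm. Converting such a network to an SNN may lower the energy cost of evaluation, but every activation is then replaced by a spike count. For regression, one needs to know how these rounding errors reach the output.

Zhang et al.\ \cite{zhang}, extending the $\ReLU$ analysis of Li et al.\ \cite{li}, stated the following bound for activations with bounded first and second derivatives:
\begin{equation}\label{eq:old}
e\att{n}H\at{n}e\at{n}\le\sum_{l=1}^{n}2^{n-l+1}\,e_c\att{l}\bigl(H\at{l}+K\at{l}\sqrt{L}\,I\bigr)e_c\at{l}.
\end{equation}
Here $e\at{n}$ is the output error, $e_c\at{l}$ is the local conversion error, $H\at{l}$ is the Hessian of the loss in the output of layer $l$, and $L$ is the training loss. This bound motivates calibrating one layer at a time. However, its weights grow exponentially with depth. Also, an upper bound cannot tell us whether a joint calibration of all layers would do better.

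One would expect unit weights if the local errors were independent. In a PINN, hundreds of them are deterministic functions of two or three coordinates, and each layer rounds a function of the errors before it. We show that they become independent nevertheless. Our contributions are these:
\begin{enumerate}
\item We replace \eqref{eq:old} by an asymptotic identity with unit weights, and we find the joint limit law of all local errors (Theorem \ref{thm:main}). There is a version for $\ReLU$ (Corollary \ref{cor:relu}).
\item We obtain unit weights for any dataset at finite $T$, with an explicit remainder, by calibrating the initial potentials (Theorem \ref{thm:finite}).
\item We verify the hypothesis of Theorem \ref{thm:main} for all irreducible $\tanh$ and sine networks. For $\tanh$ we prove a matching lower bound over all bounded calibrations (Theorem \ref{thm:pinn}).
\item We characterize the weights that are valid input by input, and we show that \eqref{eq:old} itself needs a higher-order remainder (Section \ref{sec:worst}).
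\end{enumerate}

\section{Related Work}
\paragraph{SNN conversion:} Deng and Gu \cite{deng} use a layerwise sum as an approximation to the change in the loss. The bounds of \cite{li,zhang} carry exponential weights, and that of Bu et al.\ \cite{bu25} propagates local errors through products of weight norms. Starting a neuron at half its threshold is known to give zero mean error when its input is piecewise uniform \cite{bu22}. We know of no earlier proof of the exact mean-square error of a deep converted network, or of the optimality of layerwise calibration.

\paragraph{Rounding errors:} Analyses of quantized networks commonly assume independent uniform errors \cite{sakr}, and the formula for $\sigma^2$ below is what that assumption predicts. Asymptotic independence has been proved for one redundant linear layer \cite{jimenez,borodachov}. The closest results in method are those of Diamond and Vladimirov \cite{diamond} and Guih\'eneuf and Monge \cite{guiheneuf} on discretized dynamical systems. Lemma \ref{lem:equi} adapts their idea of equidistribution under non-resonance to networks whose parameters vary with $T$. The averaging over initial potentials in Theorem \ref{thm:finite} is subtractive dither \cite{schuchman}, which Guo \cite{guo} recently used to compare weight quantization schemes.

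\paragraph{Identifiability:} Linear independence of $\tanh$ neurons and identifiability are due to Sussmann \cite{sussmann} for one hidden layer and to Vla\v{c}i\'c and B\"olcskei \cite{vlacic} for any depth. The corresponding full-rank results are due to Fukumizu \cite{fukumizu} and to Grohs and Tr\"odler \cite{grohs}. We use these facts as tools and claim no novelty for them. The Appendix derives the forms we need, together with the sine case, from a theorem of Ax \cite{ax}.

\section{Method}
\subsection{Conversion setup}
The input $\xi$ has a distribution $\mu$ on a compact set $\Omega\subset\R^d$. We write $\E$ for the mean under $\mu$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mu)$ norm. Unless stated otherwise, the activation $f$ is $C^2$ with $f'$ and $f''$ bounded. The ANN $\A_p$ with parameters $p=(W\at{l},b\at{l})_{l\le n}$ is
\[
x\at{0}=\xi,\qquad z\at{l}=W\at{l}x\at{l-1}+b\at{l},\qquad x\at{l}=f(z\at{l})\quad(l<n),\qquad \A_p(\xi)=x\at{n}=z\at{n}.
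\]
Number the hidden neurons $1,\dots,N$ layer by layer. Let $I_l$ be the index set of layer $l$ and $x_i$ the activation of neuron $i$. From now on, sums over $l$ run over the hidden layers $1,\dots,n-1$.

Let $F_l$ be the map from $x\at{l}$ to $x\at{n}$. Its derivative has a finite Lipschitz constant $M_l$. Put
\[
J\at{l}=DF_l(x\at{l}),\qquad G\at{l}=J\att{l}J\at{l},
\]
and let $J_i$ be the column of $J\at{l}$ belonging to $i\in I_l$. To compare with \eqref{eq:old}, take the squared loss $\ell=\frac12|x\at{n}-Y(\xi)|^2$ with a continuous target $Y$, and let $L=\E\ell$. Then $H\at{n}=I$. The chain rule gives $H\at{l}=G\at{l}+\langle x\at{n}-Y,D^2F_l\rangle$, so
\begin{equation}\label{eq:GH}
G\at{l}\preceq H\at{l}+K\at{l}\sqrt{\ell}\,I,\qquad K\at{l}=\sqrt2\,M_l .
\end{equation}
Upper bounds in terms of $G\at{l}$ are therefore stronger, and they do not depend on how the ANN was trained.

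\subsection{Spiking neurons and calibration}
Neuron $i$ has a fixed threshold $\theta_i>\max_\Omega|x_i|$ and an initial potential $\theta_iv_i$ with $v_i\in[0,1)$. At each of $T$ steps it receives a current $y_i$. If the potential is then at least $\theta_i$, the neuron emits $+1$ and subtracts $\theta_i$. If the potential is negative, it emits $-1$ and adds $\theta_i$. We call the neuron \emph{unclipped} if $|y_i|\le\theta_i$ on $\Omega$. In that case the potential stays in $[0,\theta_i)$, so the net spike count is $\lfloor Ty_i/\theta_i+v_i\rfloor$.

As in the analyses of \cite{li,zhang}, each layer receives the averaged output of the preceding one. Thus $\bar s\at{0}=\xi$ and
\begin{equation}\label{eq:snn}
y\at{l}=f\bigl(W\at{l}\bar s\at{l-1}+b\at{l}\bigr),\qquad
\bar s_i=\frac{\theta_i}{T}\clip\Bigl(\Bigl\lfloor\frac{Ty_i}{\theta_i}+v_i\Bigr\rfloor,-T,T\Bigr)+c_i,
\end{equation}
with the linear readout $\bar s\at{n}=W\at{n}\bar s\at{n-1}+b\at{n}$. The offset $c_i$ is implemented in the bias of the next layer. For $\ReLU$ and $v_i=c_i=0$, this is the usual $\ClipFloor$. For other activations we take \eqref{eq:snn} as the definition of the staircase approximation to $f$. The total and local errors are
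\[
e\at{n}=x\at{n}-\bar s\at{n},\qquad e_c\at{l}=y\at{l}-\bar s\at{l}.
\]
Both $v_i$ and $c_i$ may depend on $T$, but not on $\xi$. We consider two bias calibrations.
\begin{itemize}
\item \emph{Mean calibration} chooses the offsets layer by layer so that $\E e_{c,i}=0$. This minimizes each local mean-square error over $c_i$.
\item \emph{Centering} sets $c_i=\theta_i(\frac12-v_i)/T$ and needs no data.
\end{itemize}
With the sawtooth function $\psi(t)=t-\lfloor t\rfloor-\frac12$, a centered unclipped neuron satisfies
\begin{equation}\label{eq:saw}
e_{c,i}=\frac{\theta_i}{T}u_i,\qquad u_i=\psi\Bigl(\frac{Ty_i}{\theta_i}+v_i\Bigr).
\end{equation}

\subsection{The exact error for general activation functions}
We call the network \emph{non-resonant} if
\begin{equation}\label{eq:NR}
\sum_{i=1}^N\frac{k_i}{\theta_i}\nabla x_i(\xi)\ne0\qquad\text{for $\mu$-almost every $\xi$ and all }k\in\Z^N\setminus\{0\}.
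\end{equation}
Only integer combinations are excluded, so $N$ may be far larger than $d$. Suppose each $\nabla x_i$ is nonzero $\mu$-almost everywhere. For fixed $k$ and almost every $\xi$, the vectors $(1/\theta_i)_i$ that violate \eqref{eq:NR} then lie in a proper subspace. By Fubini's theorem, \eqref{eq:NR} holds for almost every threshold vector. For $\tanh$ and sine, Theorem \ref{thm:pinn} will give it for every threshold vector.

Let $U_1,\dots,U_N$ be uniform on $[-\frac12,\frac12]$, independent of each other and of $\xi$. Define
\begin{equation}\label{eq:sigma}
\sigma^2=\frac1{12}\sum_{i=1}^N\theta_i^2\,\E|J_i|^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\mu$ has a Lebesgue density and the network is non-resonant. With mean calibration or centering, and with any initial potentials, as $T\to\infty$,
\begin{equation}\label{eq:main}
\E\bigl[e\att{n}H\at{n}e\at{n}\bigr]=\sum_l\E\bigl[e_c\att{l}G\at{l}e_c\at{l}\bigr]+o(T^{-2})=\frac{\sigma^2}{T^2}+o(T^{-2}).
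\end{equation}
In particular,
\begin{equation}\label{eq:new}
\E\bigl[e\att{n}H\at{n}e\at{n}\bigr]\le\sum_l\E\bigl[e_c\att{l}\bigl(H\at{l}+K\at{l}\sqrt L\,I\bigr)e_c\at{l}\bigr]+o(T^{-2}).
\end{equation}
More generally, take any offsets such that $\frac12-v_i-Tc_i/\theta_i\to\beta_i\in\R$. The two calibrations have $\beta=0$. Then $\bigl(\xi,(Te_{c,i}/\theta_i)_i\bigr)$ converges in distribution to $\bigl(\xi,(U_i+\beta_i)_i\bigr)$, and
\begin{equation}\label{eq:beta}
T^2\|e\at{n}\|^2\longrightarrow\sigma^2+\Bigl\|\sum_i\theta_i\beta_iJ_i\Bigr\|^2 .
\end{equation}
\end{theorem}

All proofs are in the Appendix. The phases $Tx_i/\theta_i$ of the ANN equidistribute on a torus. To first order, the errors of earlier layers act on these phases by a triangular shear, which preserves the uniform distribution.

The uncalibrated staircase has $v_i=c_i=0$, so $\beta_i=\frac12$. By \eqref{eq:beta}, calibration lowers the leading constant by exactly $\frac14\|\sum_i\theta_iJ_i\|^2$. Some condition like \eqref{eq:NR} is needed for the limit law, since two identical neurons make identical errors.

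The identity also improves the $\ReLU$ bound of \cite{li}.

\begin{corollary}\label{cor:relu}
Let $f=\ReLU$, $v_i=\frac12$ and $c_i=0$, and let $\mu$ have a density. Suppose that, for $\mu$-almost every $\xi$, no hidden pre-activation vanishes and the sum in \eqref{eq:NR} is nonzero for every integer vector $k\neq0$ supported on $\{i:x_i(\xi)>0\}$. Then \eqref{eq:main} holds, with $|J_i|^2$ replaced by $\mathbf 1_{\{x_i>0\}}|J_i|^2$ in \eqref{eq:sigma}.
\end{corollary}

\section{Results}
\subsection{Regression on any dataset with finitely many time steps}
Here $\mu$ is arbitrary, for example the empirical distribution of a dataset, and we do not assume non-resonance. To make the remainder explicit, set
\begin{equation}\label{eq:rho}
r_0=0,\qquad r_l=\sup|f'|\,\|W\at{l}\|_{\rm op}\,r_{l-1}+|e_c\at{l}|,\qquad \rho=\sum_lM_l\,r_l\,|e_c\at{l}| .
\end{equation}
Let $D_l$ and $R$ be the values of $r_l$ and $\rho$ obtained when each $|e_c\at{l}|$ is replaced by $\frac12(\sum_{i\in I_l}\theta_i^2)^{1/2}$. By \eqref{eq:saw}, a centered unclipped SNN has $r_l\le D_l/T$ and $\rho\le R/T^2$.

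Clipping never occurs if all $\theta_i\ge\sup|f|$. By induction over the layers, it also never occurs if $\theta_i\ge\max_\Omega|x_i|+D_l/T$ for all $l$ and $i\in I_l$. We write
\[
B=\sum_l\E\bigl[e_c\att{l}G\at{l}e_c\at{l}\bigr]
\]
for the layerwise sum with unit weights.

\begin{theorem}\label{thm:finite}
Fix $T$ and use centering. Assume that no clipping occurs for any of the potentials and thresholds considered.
\begin{enumerate}
\item[(a)] The potentials can be chosen one neuron at a time so that $\|e\at{n}\|\le\sqrt B+R/T^2$. They can also be chosen one neuron at a time so that $\|e\at{n}\|\le\sigma/T+R/T^2$.
\item[(b)] Draw every $v_i$ uniformly from $[0,1)$ and every $1/\theta_i$ uniformly from $[\frac1{2\Theta},\frac1\Theta]$, independently and once for all inputs. Compute $D_l$ and $R$ with all thresholds equal to $2\Theta$, and put
\[
\varepsilon^2=\frac{\Theta^2}{6T^2},\qquad\tau=\sum_i|J_i|^2,\qquad
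q=\max_{l,\ i\in I_l}\ \sup_{a\in\R}\ \mu\Bigl\{|x_i-a|\le\frac{D_l+2\Theta}{T}\Bigr\}.
\]
Then $B$ has mean $\varepsilon^2\E\tau$. For $0<\delta<1$, with probability at least $1-\delta$,
\[
\sqrt{(B-\Delta)_+}-\frac R{T^2}\le\|e\at{n}\|\le\sqrt{B+\Delta}+\frac R{T^2},\qquad\Delta=\pi\varepsilon^2\|\tau\|\sqrt{q/\delta}.
\]
\end{enumerate}
\end{theorem}

Part (a) needs no condition on the data or on the weights beyond the absence of clipping. Part (b) is a quantitative form of the first equality in \eqref{eq:main} for a typical SNN. For example, if each $x_i$ has a bounded density, then $q=O(1/T)$ and $\Delta=O(T^{-5/2})$.

\subsection{PINNs}
A $\tanh$ network is \emph{irreducible} if no hidden neuron has a zero weight row $w_i$, and $(w_i,b_i)\ne\pm(w_j,b_j)$ for distinct neurons of the same hidden layer. It is \emph{minimal} if, in addition, every hidden neuron has a nonzero outgoing weight. Any nonconstant $\tanh$ network can be made minimal by deleting and merging neurons, without changing its function. A sine network is irreducible if the rows within each hidden layer are nonzero and distinct up to sign.

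\begin{theorem}\label{thm:pinn}
Let $\mu$ have a density.
\begin{enumerate}
\item[(a)] Every irreducible $\tanh$ or sine network is non-resonant for every choice of thresholds. Hence Theorem \ref{thm:main} applies at any width, depth and input dimension.
\item[(b)] Let $\A_p$ be a minimal $\tanh$ network. Fix thresholds $\theta_i\ge1$ that are constant within each layer. Let $P\ni p$ be any bounded set of parameters for the same architecture. Let $\mathcal S_{p',v,c,T}$ be the SNN \eqref{eq:snn} built from parameters $p'$. Then
\[
\lim_{T\to\infty}\ T^2\inf_{p'\in P,\ v\in[0,1)^N,\ c\in[-1,1]^N}\|\A_p-\mathcal S_{p',v,c,T}\|^2=\sigma^2 .
\]
\end{enumerate}
\end{theorem}

The infimum in (b) includes weight calibration and end-to-end retraining within $P$, repeated for each $T$. To leading order, neither improves on layerwise bias calibration.

Postprocessing behaves differently. After calibration, the limit law in Theorem \ref{thm:main} shows that $Te\at{n}\to0$ weakly in $L^2(\mu)$. Any fixed compact linear filter $\mathcal K$ therefore satisfies $\|\mathcal Ke\at{n}\|=o(1/T)$. This agrees with the gain from low-pass filtering reported in \cite{zhang} for the Burgers equation.

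\subsection{Worst-case inputs}\label{sec:worst}
The preceding results average over the input and contain a remainder. Both features are necessary.

\begin{proposition}\label{prop:worst}
Let $\omega_1,\dots,\omega_{n-1}>0$.
\begin{enumerate}
\item[(a)] If $\sum_l1/\omega_l\le1$, then for every input and arbitrary hidden outputs $\bar s\at{l}$,
\begin{equation}\label{eq:point}
\bigl(|e\at{n}|-\rho\bigr)_+^2\le\sum_l\omega_l\,e_c\att{l}G\at{l}e_c\at{l}.
\end{equation}
\item[(b)] Suppose $\sum_l1/\omega_l>1$. Take any irreducible $\tanh$ network with nonconstant scalar output, any $\mu$ with a density, and a centered conversion. For all large $T$, \eqref{eq:point} fails on a set of inputs whose measure is bounded away from zero.
\end{enumerate}
\end{proposition}

Part (a) allows any neuron model. It applies with $\omega_l=(n-l)(n-l+1)$, which is smaller than $2^{n-l+1}$ in every layer.

To see that a remainder is needed, take $f=\tanh$, $T=2$, $\theta_i=1$ and $c_i=0$, with $v_i\in\{0,\frac12\}$. Let $a=\frac12\artanh\frac12$ and consider
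\[
x\at{1}=\tanh\xi,\qquad x\at{3}=\tanh\bigl(8ax\at{1}\bigr)+\tanh\bigl(2a-8ax\at{1}\bigr).
\]
Use the single data point $\xi=\artanh\frac18$, with label $x\at{3}=2\tanh a=4-2\sqrt3$. Then $L=0$ and $J\at{1}=0$, so $H\at{1}=0$. In the SNN we have $\bar s\at{1}=0$ and $y\at{2}=\bar s\at{2}=(0,\frac12)$. Thus $e_c\at{2}=0$, and the readout makes no local error. The right side of \eqref{eq:old} is zero, whereas $e\at{3}=\frac72-2\sqrt3\ne0$. Hence \eqref{eq:old} can hold only up to higher-order terms, whatever its weights and constants.

\section{Conclusion}
For a calibrated non-resonant network, the mean-square conversion error is asymptotically the sum of the sensitivity-weighted local errors, each counted once. For minimal $\tanh$ networks, no bounded recalibration has a smaller leading constant. Theorems \ref{thm:main} and \ref{thm:pinn} concern a fixed network as $T\to\infty$ and give no rate. Theorem \ref{thm:finite} gives explicit bounds at the price of choosing or randomizing the neuron parameters. Like \eqref{eq:old}, all three concern the averaged model, which is exact when the layers run one after another. When all layers fire simultaneously, uneven spike arrival adds further errors. Proposition \ref{prop:worst}(a) still applies then, but we have not determined the exact constant.

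\begin{thebibliography}{99}
\bibitem{raissi} M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.
\bibitem{zhang} Q. Zhang, C. Wu, A. Kahana, G. E. Karniadakis, Y. Kim, Y. Li, and P. Panda. Artificial to spiking neural networks conversion for scientific machine learning. arXiv:2308.16372, 2023.
\bibitem{li} Y. Li, S. Deng, X. Dong, and S. Gu. Converting artificial neural networks to spiking neural networks via parameter calibration. arXiv:2205.10121, 2022.
\bibitem{deng} S. Deng and S. Gu. Optimal conversion of conventional artificial neural networks to spiking neural networks. arXiv:2103.00476, 2021.
\bibitem{bu25} T. Bu et al. Inference-scale complexity in ANN-SNN conversion for high-performance and low-power applications. arXiv:2409.03368, 2024.
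\bibitem{bu22} T. Bu et al. Optimal ANN-SNN conversion for high-accuracy and ultra-low-latency spiking neural networks. In \emph{ICLR}, 2022. arXiv:2303.04347.
\bibitem{sakr} C. Sakr, Y. Kim, and N. Shanbhag. Analytical guarantees on numerical precision of deep neural networks. In \emph{ICML}, 2017.
\bibitem{jimenez} D. Jimenez, L. Wang, and Y. Wang. White noise hypothesis for uniform quantization errors. \emph{SIAM J. Math. Anal.}, 38:2042--2056, 2007.
\bibitem{borodachov} S. Borodachov and Y. Wang. Lattice quantization error for redundant representations. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.
\bibitem{diamond} P. Diamond and I. Vladimirov. Asymptotic independence and uniform distribution of quantization errors for spatially discretized dynamical systems. \emph{Int. J. Bifurcation Chaos}, 8(7):1479--1490, 1998.
\bibitem{guiheneuf} P.-A. Guih\'eneuf and M. Monge. Cram\'er distance and discretisations of circle expanding maps I: theory. \emph{Nonlinearity}, 36, 2023.
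\bibitem{schuchman} L. Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Trans. Commun. Technol.}, 12(4):162--165, 1964.
\bibitem{guo} T. Guo. When does compensating inherited quantization error help? Mean-square guarantees for layer-wise quantization and their limits. arXiv:2610.16020, 2026.
\bibitem{sussmann} H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks}, 5(4):589--593, 1992.
\bibitem{vlacic} V. Vla\v{c}i\'c and H. B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.}, 376, 2021. arXiv:2006.11727.
\bibitem{fukumizu} K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks}, 9(5):871--879, 1996.
\bibitem{grohs} P. Grohs and M. Tr\"odler. Full rank and stable sampling of $\tanh$ networks. arXiv:2611.25867, 2026.
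\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.
\end{thebibliography}

\newpage
\section*{Appendix}
We write $\Rightarrow$ for convergence in distribution.

\begin{lemma}\label{lem:tele}
For arbitrary hidden outputs $\bar s\at{l}$, both $y\at{l}$ and $\bar s\at{l}$ lie within distance $r_l$ of $x\at{l}$, and
\[
\Bigl|e\at{n}-\sum_lJ\at{l}e_c\at{l}\Bigr|\le\rho .
\]
\end{lemma}
\begin{proof}
We have $|x\at{l}-y\at{l}|\le\sup|f'|\,\|W\at{l}\|_{\rm op}|x\at{l-1}-\bar s\at{l-1}|$, which gives the first claim by induction. Next, $F_{l-1}(\bar s\at{l-1})=F_l(y\at{l})$, while $F_0(\xi)=x\at{n}$ and $F_{n-1}(\bar s\at{n-1})=\bar s\at{n}$. Therefore
\[
e\at{n}=\sum_l\bigl(F_l(y\at{l})-F_l(\bar s\at{l})\bigr)=\sum_l\int_0^1DF_l\bigl(\bar s\at{l}+te_c\at{l}\bigr)e_c\at{l}\,dt .
\]
The $l$th segment of integration lies within $r_l$ of $x\at{l}$, so on it $DF_l$ differs from $J\at{l}$ by at most $M_lr_l$.
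\end{proof}

The proof uses only that the maps $F_l$ have Lipschitz derivatives. It thus also applies when a hidden activation $x_j$ is regarded as the output, with $x_j-y_j$ in place of $e\at{n}$. All constants are bounded on bounded parameter sets.

\begin{lemma}\label{lem:equi}
Let $\mu$ have a density, let $\A_p$ be non-resonant, and let $p_T\to p$. Consider the centered conversion of $\A_{p_T}$ with $T$ steps and arbitrary potentials. It is unclipped for large $T$, and $(\xi,u_1,\dots,u_N)\Rightarrow(\xi,U_1,\dots,U_N)$.
\end{lemma}
\begin{proof}
Let $x_{i,T}$ be the activations of $\A_{p_T}$. If the layers before $l$ are unclipped, their local errors are $O(1/T)$. Then $y_i=x_{i,T}+O(1/T)\to x_i$ uniformly for $i\in I_l$, so layer $l$ is unclipped for large $T$. This proves the first claim.

\emph{Step 1: the phases of the ANN.} Put $\phi_i=Tx_{i,T}/\theta_i+v_i\in\R/\Z$. We claim that $(\xi,\phi)\Rightarrow(\xi,\Phi)$, where $\Phi$ is uniform on $(\R/\Z)^N$ and independent of $\xi$. By the Stone--Weierstrass theorem, it suffices to show that
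\[
\E\bigl[g\,e^{2\pi\ii Th_T}\bigr]\to0,\qquad h_T=\sum_ik_ix_{i,T}/\theta_i,
\]
for every continuous $g$ and every $k\in\Z^N\setminus\{0\}$. Let $h=\sum_ik_ix_i/\theta_i$. By \eqref{eq:NR}, the open set $O=\{\nabla h\ne0\}\subset\R^d$ has full $\mu$-measure. So the product of $g$ and the density can be approximated in $L^1(\R^d)$ by functions $a\in C^1_c(O)$. On the support of such an $a$, for large $T$, the gradient of $h_T$ is bounded away from zero and its second derivatives are bounded. Integration by parts gives
\[
\int a\,e^{2\pi\ii Th_T}d\xi=-\frac1{2\pi\ii T}\int\operatorname{div}\Bigl(\frac{a\nabla h_T}{|\nabla h_T|^2}\Bigr)e^{2\pi\ii Th_T}d\xi=O(1/T),
\]
which proves the claim.

\emph{Step 2: the phases of the SNN.} If neuron $i$ lies in an earlier layer than neuron $j$, put $A_{ji}(\xi)=(\theta_i/\theta_j)\,\partial x_j/\partial x_i$. The derivative is taken in $\A_p$, with $x_j$ viewed as a function of the layer containing $i$. Otherwise put $A_{ji}=0$. These functions are continuous. Lemma \ref{lem:tele} for the output $x_{j,T}$, together with \eqref{eq:saw} and $p_T\to p$, gives
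\[
\frac{T}{\theta_j}(x_{j,T}-y_j)=\sum_{i<j}A_{ji}(\xi)u_i+o(1)
\]
uniformly on $\Omega$. Hence
\[
u_j=\psi\Bigl(\phi_j-\sum_{i<j}A_{ji}(\xi)u_i+o(1)\Bigr).
\]
We show by induction on $j$ that
\[
(\xi,u_1,\dots,u_j,\phi_{j+1},\dots,\phi_N)\Rightarrow(\xi,U_1,\dots,U_j,\Phi_{j+1},\dots,\Phi_N),
\]
with independent entries on the right. Step 1 is the case $j=0$. Assume the statement for $j-1$. The map that replaces $\phi_j$ by $\phi_j-\sum_{i<j}A_{ji}(\xi)u_i$ is continuous. It preserves the limit law, because it rotates $\Phi_j$ by an amount that depends only on the other entries. Adding a uniformly vanishing term does not change the limit. Finally, $\psi$ is continuous on $\R/\Z$ except at one point, and it sends the uniform law to that of $U_j$. The continuous mapping theorem completes the induction.
\end{proof}

We next use the following case of Ax's theorem \cite[Theorem 3]{ax}. Let $\eta_1,\dots,\eta_m$ be complex-valued real-analytic functions on $\R^d$ that are linearly independent over $\Q$ modulo constants. Then
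\begin{equation}\label{eq:ax}
\operatorname{trdeg}_\C\C(\eta_1,\dots,\eta_m,e^{\eta_1},\dots,e^{\eta_m})\ge m+\operatorname{rank}(\partial\eta_\nu/\partial\xi_k).
\end{equation}
Let $\mathcal R_l$ be the ring of functions on $\R^d$ that are real polynomials in the coordinates of $x\at{0},\dots,x\at{l}$.

\begin{lemma}\label{lem:indep}
In an irreducible $\tanh$ or sine network:
\begin{enumerate}
\item[(i)] the functions $1,\xi_1,\dots,\xi_d,x_1,\dots,x_N$ are linearly independent over $\R$;
\item[(ii)] for $\tanh$ and each hidden layer $l$, the functions $1$, $x_j$, $x_j^2$ $(j\in I_l)$ are linearly independent over $\mathcal R_{l-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $l$, assuming (i) for the inputs and the layers before $l$. Put $\kappa=2$ for $\tanh$ and $\kappa=\ii$ for sine.

For $k\le l$, let $\Lambda_k$ be the additive group generated by the rows of $W\at{k}$. For $k=1$, add the standard basis of $\R^d$ to the generators. Each $\Lambda_k$ is finitely generated and torsion-free, so it has a $\Z$-basis, which is linearly independent over $\Q$. List the functions $\kappa\,w\cdot x\at{k-1}$, for $k\le l$ and $w$ in the basis of $\Lambda_k$, as $\eta_1,\dots,\eta_m$. By the induction hypothesis they are linearly independent over $\Q$ modulo constants. Their Jacobian has rank $d$, because $\Lambda_1$ spans $\R^d$.

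Write $E_\nu=e^{\eta_\nu}$. For $j\in I_k$ we have $e^{\kappa z_j}=e^{\kappa b_j}E^{a_j}$, where the integer exponent vector $a_j$ lists the coordinates of the row $w_j$ in the basis of $\Lambda_k$. Since $x_j$ is a rational function of $e^{\kappa z_j}$, every $\eta_\nu$ lies in $\C(\xi,E)$. By \eqref{eq:ax}, the $d+m$ functions $\xi_1,\dots,\xi_d,E_1,\dots,E_m$ are algebraically independent.

For sine, $x_j=(e^{\ii b_j}E^{a_j}-e^{-\ii b_j}E^{-a_j})/(2\ii)$. By irreducibility, all the monomials $E^{\pm a_j}$ are distinct and nonconstant. This gives (i) up to layer $l$.

For $\tanh$, suppose that $\gamma_0+\sum_{j\in I_l}(\gamma_jx_j+\gamma_j'x_j^2)=0$ with coefficients in $\mathcal R_{l-1}$. By algebraic independence, this is an identity of rational functions in indeterminates $\xi,E$. Its denominators do not vanish when all $E_\nu>0$. Fix $\xi^*\in\R^d$, and give $\xi$ and the $E_\nu$ from layers before $l$ their values at $\xi^*$. For the $E_\nu$ of layer $l$, substitute $e^{2\zeta_\nu t}$, where the real numbers $\zeta_\nu$ are linearly independent over $\Q$. We obtain
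\[
\gamma_0(\xi^*)+\sum_{j\in I_l}\bigl[\gamma_j(\xi^*)\tanh(\alpha_jt+b_j)+\gamma'_j(\xi^*)\tanh^2(\alpha_jt+b_j)\bigr]=0,\qquad\alpha_j=\zeta\cdot a_j .
\]
The assignment $w_j\mapsto\alpha_j$ comes from an injective homomorphism $\Lambda_l\to\R$. So $\alpha_j\ne0$, and the pairs $(\alpha_j,b_j)$ are distinct up to sign. Since $\tanh$ is odd, we may assume that all $\alpha_j>0$.

The identity extends meromorphically in $t$. If some bracket is nonzero, choose a nonzero one with the largest $\alpha_j$. It has a pole at $t=(-b_j+\ii\pi/2)/\alpha_j$. Brackets with smaller $\alpha$ have no pole so close to the real axis. Other brackets with the same $\alpha$ have poles with a different real part. The pole cannot cancel, which is a contradiction. Hence all coefficients vanish at the arbitrary point $\xi^*$. This proves (ii), and with the induction hypothesis it gives (i) up to layer $l$.
\end{proof}

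\begin{lemma}[see \cite{vlacic,grohs}]\label{lem:ident}
Let $\A_p$ be a minimal $\tanh$ network and let $\mu$ have a density.
\begin{enumerate}
\item[(i)] If $\A_{p'}$ has the same architecture and $\|\A_{p'}-\A_p\|=0$, then $p'$ arises from $p$ by permuting neurons within layers and changing their signs.
\item[(ii)] The derivative at $p$ of the map $p'\mapsto\A_{p'}\in L^2(\mu)$ is injective.
\end{enumerate}
\end{lemma}
\begin{proof}
All functions involved are analytic, so identities that hold $\mu$-almost everywhere hold on $\R^d$.

(i) Form a set $\mathcal N_l$ containing one representative, up to sign, of each nonconstant activation function in layer $l$ of either network. By Lemma \ref{lem:indep} we may take it to contain all $x_j$, $j\in I_l$. Each member of $\mathcal N_l$ is the $\tanh$ of an affine combination of $\mathcal N_{l-1}$, where $\mathcal N_0$ consists of the inputs. These sets therefore form the hidden layers of an irreducible network, and $\{1\}\cup\mathcal N_l$ is linearly independent.

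Suppose that $z\at{l+1}$ is the same function in both networks, as it is for $l=n-1$. Expand both versions in $\{1\}\cup\mathcal N_l$. No column of $W\at{l+1}$ is zero, so each $x_j$, $j\in I_l$, occurs up to sign in layer $l$ of $\A_{p'}$. The widths are equal, so the two layers coincide after a permutation and sign changes. Then $W\at{l+1}$ and $b\at{l+1}$ agree. So does $z\at{l}$, because $\tanh$ is injective. Continue down to $z\at{1}$, which determines $W\at{1}$ and $b\at{1}$.

(ii) Let a dot denote the derivative in a parameter direction. Then $\dot z\at{1}=\dot W\at{1}\xi+\dot b\at{1}$ and
\[
\dot z\at{l+1}=\dot W\at{l+1}x\at{l}+\dot b\at{l+1}+\sum_{j\in I_l}W\at{l+1}_{\cdot j}\,\dot z_j\,(1-x_j^2).
\]
By induction, $\dot z_j\in\mathcal R_{l-1}$ for $j\in I_l$. Suppose $\dot z\at{l+1}=0$ and apply Lemma \ref{lem:indep}(ii). The coefficients of $x_j^2$ give $\dot z\at{l}=0$, since the columns $W\at{l+1}_{\cdot j}$ are nonzero. The remaining coefficients give $\dot W\at{l+1}=0$ and $\dot b\at{l+1}=0$. Descending from $\dot z\at{n}=0$ to $\dot z\at{1}=0$ shows that the direction is zero.
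\end{proof}

We now prove the results stated in the text.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\tilde c_i=c_i-\theta_i(\frac12-v_i)/T$, and suppose first that all $\tilde c_i=O(1/T)$. Adding $W\at{l+1}\tilde c\at{l}$ to each $b\at{l+1}$ gives parameters $p_T\to p$. The centered conversion of $\A_{p_T}$ has the same currents and spikes as our SNN. By Lemma \ref{lem:equi}, for large $T$,
\[
e_{c,i}=\theta_iu_i/T-\tilde c_i,\qquad\text{and}\qquad(\xi,u)\Rightarrow(\xi,U).
\]
If $-T\tilde c_i/\theta_i\to\beta_i$, this is the stated limit law.

For centering, $\tilde c=0$. For mean calibration, argue layer by layer. If the earlier local errors are uniformly $O(1/T)$, the current layer is unclipped for large $T$ by Lemma \ref{lem:tele}. Its offsets then satisfy $\tilde c_i=\theta_i\E u_i/T=O(1/T)$, so its local errors are $O(1/T)$ as well. The preceding paragraph now applies and gives $\E u_i\to0$. Thus $\beta=0$ in both cases.

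Lemma \ref{lem:tele} gives $Te\at{n}=\sum_i\theta_i(u_i+\beta_i)J_i+o(1)$ uniformly on $\Omega$. The $J_i$ are continuous and the $u_i$ are bounded, so second moments converge. The $U_i$ are independent of each other and of $\xi$, with mean $0$ and variance $\frac1{12}$. This yields \eqref{eq:beta}. When $\beta=0$, the same reasoning gives
\[
T^2\,\E\bigl[e_c\att{l}G\at{l}e_c\at{l}\bigr]=T^2\|J\at{l}e_c\at{l}\|^2\longrightarrow\frac1{12}\sum_{i\in I_l}\theta_i^2\,\E|J_i|^2 .
\]
Summing over $l$ proves \eqref{eq:main}. Independence of $U$ and $\xi$ also gives
\[
\E\bigl[\sqrt\ell\,|e_c\at{l}|^2\bigr]=\E\bigl[\sqrt\ell\,\bigr]\,\E|e_c\at{l}|^2+o(T^{-2}).
\]
Since $\E\sqrt\ell\le\sqrt L$, inequality \eqref{eq:new} follows from \eqref{eq:GH} and \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relu}]
The first claim of Lemma \ref{lem:tele} needs only that $f$ is Lipschitz. So there is no clipping for large $T$, and $T|e\at{n}|$, $T|e_c\at{l}|$ and $|J_i|$ are uniformly bounded.

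Up to a null set, $\Omega$ splits into finitely many pieces on which every hidden pre-activation has a fixed nonzero sign. Let $\Omega'$ be a compact subset of one piece with $\mu(\Omega')>0$. For large $T$, the SNN pre-activations have the same signs on $\Omega'$. Inactive neurons then have zero output and zero local error. On $\Omega'$, both networks thus agree with those obtained by deleting the inactive neurons and taking $f(t)=t$. Theorem \ref{thm:main} applies to this reduced network, with $\mu$ conditioned on $\Omega'$. Finitely many disjoint sets $\Omega'$ cover all but an arbitrarily small measure, and the uniform bounds control the rest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $Z=\sum_iJ_ie_{c,i}$. By Lemma \ref{lem:tele}, $\|e\at{n}-Z\|\le R/T^2$, so it suffices to estimate $\|Z\|$. For $j\in I_l$ put
\[
S_j=\Bigl\langle J_j,\sum_{k<l}J\at{k}e_c\at{k}\Bigr\rangle,\qquad X_j=\E[S_je_{c,j}].
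\]
Then $\|Z\|^2=B+2\sum_jX_j$. The functions $S_j$ and $y_j$ depend only on earlier layers. Fix the input, $\theta_j$ and the earlier neurons. By \eqref{eq:saw}, as $v_j$ ranges uniformly over $[0,1)$, the error $e_{c,j}$ has mean $0$ and mean square $\theta_j^2/(12T^2)$.

(a) The average of $X_j$ over $v_j$ is zero. We may therefore choose $v_1,v_2,\dots$ in order so that every $X_j\le0$, and then $\|Z\|^2\le B$. Similarly, the average of $\|\sum_{i\le j}J_ie_{c,i}\|^2$ over $v_j$ is
\[
\Bigl\|\sum_{i<j}J_ie_{c,i}\Bigr\|^2+\frac{\theta_j^2\,\E|J_j|^2}{12T^2}.
\]
Choosing each $v_j$ so that this average is not exceeded gives $\|Z\|^2\le\sigma^2/T^2$.

(b) Write $\E'$ for the mean over the random draws, revealed one neuron at a time. We have $\E'\theta_j^2=2\Theta^2$. So for each input, the $e_{c,j}$ are martingale differences with conditional variance $\varepsilon^2$. Consequently $\E'B=\varepsilon^2\E\tau$, and
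\begin{equation}\label{eq:S}
\sum_j\E'\|S_j\|^2\le\varepsilon^2\,\E\sum_{i<j}|J_i|^2|J_j|^2\le\tfrac12\varepsilon^2\|\tau\|^2 .
\end{equation}
The $X_j$ are martingale differences too. Condition on the neurons before $j\in I_l$ and write $\lambda=1/\theta_j$. Parseval's identity in $v_j$ gives
\begin{equation}\label{eq:pars}
\int_0^1X_j^2\,dv_j\le\frac{4\Theta^2}{T^2}\sum_{k\ne0}|\hat\psi(k)|^2\,\bigl|\E[S_je^{2\pi\ii kT\lambda y_j}]\bigr|^2,\qquad\sum_{k\neq0}|\hat\psi(k)|^2=\frac1{12}.
\end{equation}
To average over $\lambda$ we use the standard Fej\'er majorant. The variable $\lambda$ is uniform on an interval of length $h=1/(2\Theta)$, with midpoint $\lambda_0$. Its density is at most
\[
\frac{\pi^2}{4h}\Bigl(\frac{\sin(\pi(\lambda-\lambda_0)/h)}{\pi(\lambda-\lambda_0)/h}\Bigr)^2,
\]
whose Fourier transform at $t$ has modulus $\frac{\pi^2}4(1-h|t|)_+$. Expanding the square, for every integer $k\ne0$,
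\[
\E_\lambda\bigl|\E[S_je^{2\pi\ii kT\lambda y_j}]\bigr|^2\le\frac{\pi^2}4\iint_{|y_j(\xi)-y_j(\xi')|\le2\Theta/T}|S_j(\xi)S_j(\xi')|\,d\mu(\xi)\,d\mu(\xi')\le\frac{\pi^2}4\,q\,\|S_j\|^2 .
\]
The last step uses $2|ab|\le a^2+b^2$. It also uses $|y_j-x_j|\le D_l/T$, which shows that each section of the domain of integration has measure at most $q$.

With \eqref{eq:pars}, this gives $\E'X_j^2\le\frac{\pi^2}2\varepsilon^2q\,\E'\|S_j\|^2$. By orthogonality of the $X_j$ and \eqref{eq:S},
\[
\E'\bigl(\|Z\|^2-B\bigr)^2=4\sum_j\E'X_j^2\le\pi^2\varepsilon^4q\,\|\tau\|^2 .
\]
Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pinn}]
(a) For $k\ne0$, the analytic function $\sum_ik_ix_i/\theta_i$ is nonconstant by Lemma \ref{lem:indep}(i). Its gradient therefore vanishes only on a Lebesgue null set. There are countably many $k$.

(b) Take $p'=p$, $v_i=\frac12$ and $c_i=0$. By (a) and Theorem \ref{thm:main}, the upper limit is at most $\sigma^2$.

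For the lower limit, choose a sequence of values of $T$ and admissible SNNs $\mathcal S_T$ along which it is attained. Then $\|\A_p-\mathcal S_T\|=O(1/T)$. After offsets are absorbed into biases as in the proof of Theorem \ref{thm:main}, $\mathcal S_T$ is the centered conversion of some $\A_{p_T}$, with $(p_T)$ bounded. Pass to a subsequence with $p_T\to p^*$.

Since $\theta_i\ge1$, there is no clipping, and Lemma \ref{lem:tele} gives $\|\A_{p_T}-\mathcal S_T\|=O(1/T)$. Hence
\begin{equation}\label{eq:close}
\|\A_{p_T}-\A_p\|=O(1/T),
\end{equation}
and $\|\A_{p^*}-\A_p\|=0$. By Lemma \ref{lem:ident}(i), $p^*$ arises from $p$ by permutations and sign changes. So $\A_{p^*}$ is minimal. It has the same constant $\sigma^2$, because the thresholds are constant within layers.

Lemma \ref{lem:ident}(ii) at $p^*$ gives $\|\A_{p_T}-\A_{p^*}\|\ge C^{-1}|p_T-p^*|$ for some $C>0$ and all large $T$. By \eqref{eq:close}, $T(p_T-p^*)$ is bounded, and we may assume that it converges. Then $T(\A_p-\A_{p_T})$ converges uniformly on $\Omega$ to a continuous function $g$. Let $J_i^*$ be the Jacobian columns at $p^*$. Lemma \ref{lem:tele} gives, uniformly on $\Omega$,
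\[
T(\A_p-\mathcal S_T)=g+\sum_i\theta_iu_iJ_i^*+o(1).
\]
By (a) and Lemma \ref{lem:equi}, $(\xi,u)\Rightarrow(\xi,U)$. Therefore $T^2\|\A_p-\mathcal S_T\|^2\to\|g\|^2+\sigma^2\ge\sigma^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:worst}]
(a) By Lemma \ref{lem:tele} and the Cauchy--Schwarz inequality,
\[
\bigl(|e\at{n}|-\rho\bigr)_+^2\le\Bigl(\sum_l|J\at{l}e_c\at{l}|\Bigr)^2\le\Bigl(\sum_l\frac1{\omega_l}\Bigr)\sum_l\omega_l|J\at{l}e_c\at{l}|^2 .
\]

(b) Put $Z_l=\sum_{i\in I_l}\theta_iJ_iU_i$. Since $\rho=O(T^{-2})$, Lemma \ref{lem:tele} and Theorems \ref{thm:main} and \ref{thm:pinn}(a) give
\[
T^2\Bigl[\bigl(|e\at{n}|-\rho\bigr)_+^2-\sum_l\omega_l|J\at{l}e_c\at{l}|^2\Bigr]\Rightarrow Q=\Bigl(\sum_lZ_l\Bigr)^2-\sum_l\omega_lZ_l^2 .
\]
The output is analytic and nonconstant, and its derivative equals $J\at{l}Dx\at{l}$ for each $l$. So all $J\at{l}$ are nonzero at almost every $\xi$. Given such a $\xi$, the $Z_l$ are independent, and their joint support contains a neighborhood of the origin.

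Let $S=\sum_l1/\omega_l>1$. At $Z_l=t/\omega_l$ with small $t\neq0$, we have $Q=t^2(S^2-S)>0$. Hence $\mathbb P(Q>0)>0$. By the portmanteau theorem, the measure of the set where \eqref{eq:point} fails has lower limit at least $\mathbb P(Q>0)$.
\end{proof}

\end{document}
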